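# A Sharp Dimension Threshold for Generic Mond–Weir Converse Duality of Smooth Convex Set-Valued Functions

Claude

*Autonomous unpublished manuscript*

Let $F(x)=\{f(x,t):t\in\mathbb R^p\}\subseteq\mathbb R^n$ for $x\in\mathbb R^d$, where $f$ has strictly convex $C^2$ components, $f(x,\cdot)$ is an immersion, and $0\le p\le n-1$. We minimize $F$ under $m$ convex $C^2$ constraints and ask whether every efficient solution of the Mond–Weir dual solves the primal problem. Put $k=n-1-p$ and $c=\max\{d-k,0\}$.

If $k=0$, the answer is affirmative for every feasible problem. If $mc>n-1$ or $(m-k)c>d$, it is affirmative after almost every linear perturbation of the data. In all other cases we construct a strongly convex quadratic problem satisfying Slater's condition for which the answer is negative, and remains negative under all $C^2$-small perturbations. For $p=0$, the case of Lin's dual, the threshold is $md>(m+1)(n-1)$. For nonsmooth convex data with $p=0$ and $m\ge n$, converse duality is generic in the sense of Baire category exactly when $d\ge n$.

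## 1. INTRODUCTION

Let $F:\mathbb R^d\to2^{\mathbb R^n}$ and $G:\mathbb R^d\to2^{\mathbb R^m}$ be convex with respect to the nonnegative orthants. This paper concerns the problem

$$V\text{-minimize } F(x),\quad\text{subject to } G(x)\cap\mathbb R^m_-\ne\emptyset, \tag{P}$$

and its dual (D) of Mond–Weir type [7], which is written out in Section 2.

Lin [6, Theorem 4.2] showed that, under Slater's condition, the Geoffrion efficient values of (P) are efficient values of the dual. He proposed the dual as a means of solving (P), and for this purpose the converse is needed. His Theorem 4.2 asserts that the two problems have the same extreme values, but its proof gives only one inclusion. Of his two converse theorems, Theorem 4.5 treats the Wolfe dual with one objective and one constraint, while Theorem 4.6 presupposes a primal feasible point with a matching value.

We call an efficient solution of (D) *spurious* if its point $x$ violates the constraints of (P). Spurious solutions are the only obstacle to converse duality. The customary converse theorems for differentiable vector problems exclude them by assuming a definite Hessian of the Lagrangian and linearly independent objective gradients; see Weir [9] and Weir and Mond [10]. This independence fails at every dual feasible point whose constraint multiplier is zero, so those theorems say nothing about such points. Boţ and Wanka [2] compared the image sets and maximal elements of several vector duals, and Boţ and Grad [1] studied Mond–Weir duals for nonsmooth convex problems.

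An individual problem with a spurious solution is easy to find. Our purpose is to determine when spurious solutions disappear under perturbation and when they persist. We consider the smooth class described in the abstract (Definition 2), and put

$$k=n-1-p,\qquad c=\max\{d-k,0\},\qquad \kappa=d+p-(m+1)c. \tag{1}$$

We prove that spurious solutions occur on a nonempty $C^2$-open set of problems satisfying Slater's condition if and only if

$$k\ge1,\qquad mc\le n-1,\qquad (m-k)c\le d. \tag{2}$$

Under (2) we construct such an open set, in which the spurious values of every problem contain a manifold of dimension $\kappa$ (Theorem 3.6). This dimension is optimal: after almost every linear perturbation of any problem in the class, the spurious values have Hausdorff dimension at most $\kappa$ (Theorem 3.3). For example, with one constraint and $p=0$, generic converse duality requires exactly $d\ge2n-1$ variables.

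The positive results rest on a first order necessary condition for spuriousness (Theorem 3.1) and a dimension count. Counting the strata of matrices of low rank is a standard device of singularity theory. Hamada, Hayano, Ichiki, Kabata, and Teramoto [5] used it, with linear perturbations, to describe the Pareto sets of unconstrained strongly convex problems. The negative results require a transversal example and an estimate that makes it globally efficient for the nonconvex problem (D).

The last section treats nonsmooth data with $p=0$. There we find the exact threshold when $m\ge n$, and bounds for it when $m<n$.

## 2. PRELIMINARY

Throughout, $d,n,m\ge1$, $0\le p\le n-1$, and $N=d+p$. The numbers $k,c,\kappa$ are given by (1). If $c>0$, then $N=n-1+c$ and $\kappa=n-1-mc$. For vectors, $a\leqq b$ and $a<b$ are meant componentwise, and $|\cdot|$ is the Euclidean norm.

Let $f:\mathbb R^d\times\mathbb R^p\to\mathbb R^n$ and $g:\mathbb R^d\to\mathbb R^m$ have convex components. We study set-valued functions satisfying

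$$f(x,\mathbb R^p)\subseteq F(x)\subseteq f(x,\mathbb R^p)+\mathbb R^n_+,\qquad g(x)\in G(x)\subseteq g(x)+\mathbb R^m_+. \tag{3}$$

Such functions are $\mathbb R^n_+$-convex and $\mathbb R^m_+$-convex, respectively, and $x$ is feasible for (P) exactly when $g(x)\leqq0$. *Slater's condition* means that $g(\hat x)<0$ for some $\hat x$. We write $\xi=(x,t)$ and also regard $g$ as a function of $\xi$. Gradients are taken in $\mathbb R^N$ unless a subscript indicates otherwise.

For $H:\mathbb R^d\to2^{\mathbb R}$ and $r\in H(x)$, let $\partial H(x;r)$ be the set of all $x^*$ such that $r'-r\ge\langle x^*,x'-x\rangle$ for all $x'$ and all $r'\in H(x')$. The dual problem is

$$
\begin{aligned}
&\text{maximize } y,\quad\text{subject to } y\in F(x),\ z\in G(x),\ \lambda>0,\ \beta\geqq0,\ \langle\beta,z\rangle\ge0,\\
&\qquad 0\in\partial(\lambda\circ F)(x;\langle\lambda,y\rangle)+\partial(\beta\circ G)(x;\langle\beta,z\rangle).
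\end{aligned}\tag{D}
$$

The last constraint has the form used in [6, Theorem 3.7]. Lin's dual (D1) splits it into coordinates, which forces $y$ and $z$ to be the least elements of $F(x)$ and $G(x)$. The case $p=0$ of (3) is exactly the case in which these least elements always exist. In that case (D) and (D1) have the same feasible $(x,\lambda,\beta,y)$.

**DEFINITION 1.** A feasible solution $(x,\lambda,\beta,y,z)$ of (D) is *efficient* if no feasible solution has a value $y'\geqq y$ with $y'\ne y$. It is *spurious* if it is efficient and $x$ is infeasible for (P). We then call $y$ a *spurious value*.

**DEFINITION 2.** The class $\mathcal P=\mathcal P(d,n,m,p)$ consists of all $C^2$ pairs $(f,g)$ such that every $f_i$ is strictly convex, every $g_j$ is convex, and $D_tf$ has rank $p$ everywhere. A *linear perturbation* of $(f,g)$ is a pair $(f+Ax,\ g+A'x)$ with $A\in\mathbb R^{n\times d}$ and $A'\in\mathbb R^{m\times d}$.

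**DEFINITION 3.** For differentiable $f$ and $g$, let $V(\xi)=\operatorname{span}\{\nabla f_i(\xi):1\le i\le n\}$. The point $\xi$ is *degenerate* if

$$\sum_i\mu_i\nabla f_i(\xi)=0\ \text{ for some }\mu>0,\qquad\text{and}\qquad\nabla g_j(\xi)\in V(\xi)\ \text{ for all } j.$$

We shall use Stiemke's alternative. For vectors $s_1,\dots,s_n$, either $\sum\mu_is_i=0$ for some $\mu>0$, or there is $h$ such that the numbers $\langle s_i,h\rangle$ are nonnegative and not all zero.

**LEMMA 2.1.** *The data $(x,\lambda,\beta,y)$ belong to a feasible solution of* (D) *if and only if $y=f(\xi)$ for some $\xi=(x,t)$ with*

$$\lambda>0,\quad\beta\geqq0,\quad\langle\beta,g(\xi)\rangle\ge0,\quad \xi\text{ minimizes } L=\langle\lambda,f\rangle+\langle\beta,g\rangle\text{ on }\mathbb R^N. \tag{4}$$

*If this $x$ is feasible for* (P)*, then $y$ is a Geoffrion efficient value of* (P)*. If it is infeasible and the $f_i$ are strictly convex, then $y\notin F(x')+\mathbb R^n_+$ for every feasible $x'$.*

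*Proof.* If the subdifferentials in (D) are nonempty, then $y$ minimizes $\lambda$ on $F(x)$ and $z$ minimizes $\beta$ on $G(x)$. Hence $y=f(x,t)$ for some $t$, and $\langle\beta,z\rangle=\langle\beta,g(x)\rangle$. Adding the two subgradient inequalities gives (4).

Conversely, (4) and the sum rule for finite convex functions give $x^*\in\partial\langle\beta,g\rangle(x)$ with $(-x^*,0)\in\partial\langle\lambda,f\rangle(\xi)$. Thus the constraints of (D) hold with $z=g(x)$.

If $g(\xi')\leqq0$, then

$$\langle\lambda,y\rangle\le L(\xi)\le L(\xi')\le\langle\lambda,f(\xi')\rangle.$$

The second assertion follows because minimizers of positive weighted sums are Geoffrion efficient [4, Theorem 1]. Under the hypotheses of the third assertion, $\xi'\neq\xi$ and the middle inequality is strict. ∎

We call a triple $(\xi,\lambda,\beta)$ satisfying (4) *dual feasible*. Under Slater's condition, [6, Theorem 4.2] applies to the single-valued pair $(f,g)$ on $\mathbb R^N$. The efficient values of (D) then consist of the Geoffrion efficient values of (P) together with the spurious values.

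## 3. MAIN RESULTS

We first locate the spurious solutions. No second derivatives are needed for this.

**THEOREM 3.1.** *Let the $f_i$ be differentiable and strictly convex, and let the $g_j$ be differentiable and convex. Let $(\xi,\lambda,\beta)$ be dual feasible, with $g_j(\xi)>0$ for some $j$. If $\xi$ is not degenerate, then there is a dual feasible $(\xi',\lambda',\beta')$ with*

$$f(\xi')>f(\xi),\qquad\langle\beta',g(\xi')\rangle>0.$$

*In particular, spurious solutions occur only at degenerate points.*

*Proof.* Write $V=V(\xi)$. We claim that there are $h\in V$ and $b\geqq0$ such that

$$\langle\nabla f_i(\xi),h\rangle\ge0\ \text{ for all } i,\qquad\langle b,g(\xi)\rangle>0, \tag{5}$$

and

$$h\ne0\quad\text{or}\quad\sum_jb_j\nabla g_j(\xi)\notin V. \tag{6}$$

The set of $b\geqq0$ with $\langle b,g(\xi)\rangle>0$ has nonempty interior. If some $\nabla g_j(\xi)\notin V$, we can therefore choose $b$ to satisfy the second alternative in (6), and take $h=0$. Otherwise the first condition of Definition 3 fails. Stiemke's alternative, followed by orthogonal projection onto $V$, then supplies $h\neq0$.

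Choose a linear map $J:V\to\mathbb R^n$ with $\sum_i(J\omega)_i\nabla f_i(\xi)=\omega$. Choose $r>0$ so that $\lambda+J\omega>0$ on $\Omega=\{\omega\in V:|\omega|\le r\}$. For $\omega\in\Omega$ and $0\le s\le1$, put

$$L_{\omega,s}=\langle\lambda+J\omega,f\rangle+\langle\beta+sb,g\rangle.$$

Let $\zeta(\omega,s)$ minimize $\zeta\mapsto L_{\omega,s}(\xi+s^2h+\zeta)$ on the closed unit ball of $V^\perp$. The minimizer is unique, so it is continuous in $(\omega,s)$. Since $\nabla L_{\omega,0}(\xi)=\omega\in V$, we have $\zeta(\omega,0)=0$. Thus $\zeta(\omega,s)\to0$ uniformly on $\Omega$ as $s\to0$.

For small $s$ the minimizer is interior to the ball, and hence

$$\Gamma_s(\omega):=\nabla L_{\omega,s}\bigl(\xi+s^2h+\zeta(\omega,s)\bigr)\in V.$$

Differentiable convex functions are $C^1$. Hence $\Gamma_s$ is continuous and tends uniformly to the identity of $\Omega$. For small $s>0$, Brouwer's theorem applies to $\omega\mapsto\omega-\Gamma_s(\omega)$ and gives $\omega\in\Omega$ with $\Gamma_s(\omega)=0$. Put

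$$\xi'=\xi+s^2h+\zeta(\omega,s),\qquad\lambda'=\lambda+J\omega,\qquad\beta'=\beta+sb.$$

Then $\xi'$ minimizes $L_{\omega,s}$ on $\mathbb R^N$.

The vector $\gamma=\sum\beta_j\nabla g_j(\xi)=-\sum\lambda_i\nabla f_i(\xi)$ lies in $V$. Convexity of $\langle\beta,g\rangle$ and $\langle\beta,g(\xi)\rangle\ge0$ therefore give

$$\langle\beta',g(\xi')\rangle\ge s^2\langle\gamma,h\rangle+s\langle b,g(\xi')\rangle.$$

The right side is positive for small $s$, so $(\xi',\lambda',\beta')$ is dual feasible.

If $\xi'=\xi$, then $h=0$, and $\Gamma_s(\omega)=0$ gives $\sum b_j\nabla g_j(\xi)\in V$. This contradicts (6). Hence $\xi'\ne\xi$, and strict convexity and (5) yield

$$f_i(\xi')>f_i(\xi)+s^2\langle\nabla f_i(\xi),h\rangle\ge f_i(\xi)\quad\text{for all } i.\qquad∎$$

**COROLLARY 3.2.** *If $k=0$, $(f,g)\in\mathcal P$, and* (P) *has a feasible point, then* (D) *has no spurious solution.*

*Proof.* Let $\xi$ be degenerate, with $\mu$ as in Definition 3. The left kernel of $D_tf(\xi)$ has dimension $n-p=1$, so it is spanned by $\mu$. Write $\nabla g_j(\xi)=\sum\nu_i\nabla f_i(\xi)$. Since $g_j$ does not depend on $t$, the vector $\nu$ lies in that kernel. Hence $\nabla g_j(\xi)=0$. Thus $\xi$ minimizes every $g_j$ and is feasible. Apply Theorem 3.1. ∎

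For the next theorem we use the following consequence of Eilenberg's inequality [3, 2.10.25]. If $S\subseteq\mathbb R^a\times\mathbb R^b$, $s\ge b$, and $\mathcal H^s(S)=0$, then the section of $S$ over almost every point of $\mathbb R^b$ is $\mathcal H^{s-b}$-null. In particular, almost all sections are empty if $\dim_HS<b$. Otherwise almost all have dimension at most $\dim_HS-b$.

**THEOREM 3.3.** *(Generic converse duality.) Let $(f,g)\in\mathcal P$.*

(a) *If $mc>n-1$ or $(m-k)c>d$, then almost every linear perturbation of $(f,g)$ has no degenerate point, and hence no spurious solution.*

(b) *If $\kappa\ge0$, then for almost every linear perturbation the spurious values have Hausdorff dimension at most $\kappa$.*

*Proof.* If $c=0$, then (a) is vacuous, and (b) holds because $\kappa=N$ and $f$ is locally Lipschitz. So let $c=d-k>0$. Let $S$ be the set of $(\xi,A,A')$ such that $\xi$ is degenerate for $(f+Ax,g+A'x)$.

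The perturbation does not change $D_tf$. Locally in $\xi$, choose an invertible $C^1$ matrix $U(\xi)$ of order $n$ whose first $k+1$ rows span the left kernel of $D_tf(\xi)$. Then

$$(\xi,A,A')\longmapsto\bigl(\xi,\ U(\xi)(D_xf(\xi)+A),\ D_xg(x)+A'\bigr) \tag{7}$$

is a $C^1$ diffeomorphism. Let $T$ be the $(k+1+m)\times d$ matrix formed by the first $k+1$ rows of $U(D_xf+A)$ and all rows of $D_xg+A'$.

Consider a point of $S$. The vector $\mu$ of Definition 3 lies in the left kernel of $D_tf$ and annihilates $D_xf+A$. So the first $k+1$ rows of $T$ are dependent. Each constraint gradient is a combination of the objective gradients. Its $t$-component is zero, so the coefficient vector lies in the same kernel. Hence the last $m$ rows of $T$ lie in the span of the first $k+1$, and $\operatorname{rank}T\le k$.

The matrices of this size and of rank $r\le k$ form a manifold of codimension

$$(k+1+m-r)(d-r)\ge(m+1)c.$$

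Using countably many of the charts (7), we obtain $\dim_HS\le(n+m)d+\kappa$. The statement on sections and Theorem 3.1 now give (b), since locally Lipschitz maps do not increase dimension. They also give (a) when $mc>n-1$, that is, when $\kappa<0$.

Finally, let $(m-k)c>d$. At a degenerate point, $\operatorname{rank}(D_xg(x)+A')\le k$. This condition does not involve $t$. The pairs $(x,A')$ satisfying it form a set of dimension at most $d+md-(m-k)c<md$. Hence almost no $A'$ belongs to such a pair. ∎

We turn to the lower bound. The next lemma shows that a degenerate point lying sufficiently near a strictly feasible point is globally efficient for (D).

**LEMMA 3.4.** *For each $K\ge1$ there is $\eta_0(K)>0$ with the following property. Let $(f,g)\in\mathcal P$, let $\xi$ be degenerate, and suppose that*

$$\min_i\langle\nabla f_i(\xi),\delta\rangle\le-|\delta|/K\qquad\text{for all }\delta\in V(\xi). \tag{8}$$

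*Suppose that, on the closed unit ball about $\xi$, for all $i$ and $j$,*

$$|\nabla f_i|\le K,\qquad K^{-1}I\preceq\nabla^2f_i\preceq KI,\qquad\nabla^2g_j\preceq KI. \tag{9}$$

*Suppose also that there are $\hat\xi$ and $0<\eta\le\eta_0(K)$ with $|\hat\xi-\xi|\le\eta$ and $g_j(\hat\xi)\le-\eta/K$ for all $j$. Then every dual feasible $(\xi',\lambda,\beta)$ with $f(\xi')\geqq f(\xi)$ has $\xi'=\xi$.*

*Proof.* Choose $\eta_0$ with $\eta_0+K\sqrt{8\eta_0}<K^{-6}/2$. Scale $(\lambda,\beta)$ so that $\sum\lambda_i=1$, and let $L$ be as in (4). Then

$$\langle\lambda,f(\xi)\rangle\le L(\xi')\le L(\hat\xi)\le\langle\lambda,f(\xi)\rangle+K\eta-\frac\eta K\sum_j\beta_j.$$

Consequently

$$\sum_j\beta_j\le K^2,\qquad L(\hat\xi)-\min L\le K\eta. \tag{10}$$

Put $r=\min\{|\xi'-\hat\xi|,1/2\}$, and let $\zeta$ be the point of $[\hat\xi,\xi']$ at distance $r$ from $\hat\xi$. Then $L(\zeta)\le L(\hat\xi)$, and (9) holds on $[\hat\xi,\zeta]$. Strong convexity at the midpoint of this segment gives

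$$\min L\le L(\hat\xi)-\frac{r^2}{8K}.$$

By (10), $r\le K\sqrt{8\eta}<1/2$. Hence $\delta=\xi'-\xi$ satisfies $|\delta|<K^{-6}$.

Let $H=\int_0^1\nabla^2L(\xi+s\delta)\,ds$. By (9) and (10), $K^{-1}I\preceq H\preceq2K^3I$. Since $\nabla L(\xi')=0$ and $\xi$ is degenerate,

$$H\delta=-\nabla L(\xi)\in V(\xi).$$

If $\Pi$ is the orthogonal projection onto $V(\xi)$, it follows that

$$|\delta|^2/K\le\langle\delta,H\delta\rangle=\langle\Pi\delta,H\delta\rangle\le2K^3|\Pi\delta|\,|\delta|.$$

Suppose $\delta\ne0$. Then $|\Pi\delta|\ge|\delta|/(2K^4)$. Applying (8) to $\Pi\delta$ and using (9), we find $i$ with

$$f_i(\xi')-f_i(\xi)\le-\frac{|\delta|}{2K^5}+\frac K2|\delta|^2<0.$$

This contradicts $f(\xi')\geqq f(\xi)$. ∎

Next we construct degenerate points that survive perturbation. Let $\mathbb B=\{\xi:|\xi|\le2\}$.

**LEMMA 3.5.** *Assume* (2)*. There are a pair $(f^0,g^0)\in\mathcal P$ with strongly convex quadratic components, a unit vector $h$, and a constant $K_0$ with the following properties.*

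(i) *$g^0(0)=0$, and $\langle\nabla g_j^0(0),h\rangle<0$ for all $j$.*

(ii) *Let $\rho>0$. If the first and second derivatives of $(f,g)\in\mathcal P$ are sufficiently close on $\mathbb B$ to those of $(f^0,g^0)$, then $(f,g)$ has a nonempty set $\Sigma$ of degenerate points in $\{|\xi|<\rho\}$ such that $f(\Sigma)$ is a $\kappa$-dimensional $C^1$ submanifold of $\mathbb R^n$, and* (8) *holds on $\Sigma$ with $K=K_0$.*

*Proof.* Suppose first that $c=0$, so that $\kappa=N\le n-1$. Choose $a_1,\dots,a_n\in\mathbb R^N$ with $\min_i\langle a_i,\delta\rangle\le-2|\delta|$ for all $\delta$, and put

$$f_i^0=\langle a_i,\xi\rangle+|\xi|^2/2,\qquad g_j^0=x_1+|x|^2/2.$$

The differences $a_i-a_l$ span $\mathbb R^N$, so $D_tf^0$ has rank $p$. Property (i) is clear. Wherever $|\nabla f_i(\xi)-a_i|\le1$ for all $i$, we have $V(\xi)=\mathbb R^N$, and (8) holds with $K=1$. Such a point is degenerate by Stiemke's alternative, and $f$ is an immersion there. A small open ball about $0$ serves as $\Sigma$.

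For the rest of the proof let $c>0$.

*The construction.* Write $x=(u,v)\in\mathbb R^k\times\mathbb R^c$ and $w=(u,t)\in\mathbb R^{n-1}$. We choose linear maps $B_0,\dots,B_k:\mathbb R^{n-1}\to\mathbb R^c$ and quadratic forms $q_1,\dots,q_m$ in $x$ as follows.

- If $m\le k$, take all $q_j=0$. Choose $B_1,\dots,B_m$ so that their $mc$ rows are independent, which is possible because $mc\le n-1$. Let the other $B_l$ be zero.
- If $m>k$, then (2) gives $(m-k-1)c\le k$. Choose $C_j:\mathbb R^k\to\mathbb R^c$, for $k+2\le j\le m$, whose rows are jointly independent. Regard these rows as functionals of $w$. Since $mc\le n-1$, we can choose $B_0,\dots,B_k$ so that the $mc$ rows of all the $B_l$ and $C_j$ are independent. Put $q_j=0$ for $j\le k$, $q_{k+1}=|v|^2/2$, and $q_j=\langle v,C_ju\rangle$ for $j\ge k+2$.

Let $a_1,\dots,a_n\in\mathbb R^{n-1}$ be affinely independent with sum zero. Put $j'=j$ for $j\le k$ and $j'=1$ for $j>k$. Define

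$$
\begin{aligned}
\Psi(\xi)&=\bigl(u_1+\langle v,B_1w\rangle,\dots,u_k+\langle v,B_kw\rangle,\ t\bigr)\in\mathbb R^{n-1},\\
f_i^0(\xi)&=\tfrac M2|\xi|^2+\langle v,B_0w\rangle+\langle a_i,\Psi(\xi)\rangle,\\
g_j^0(x)&=\tfrac M2|x|^2+u_{j'}+q_j(x).
\end{aligned}
$$

Take $M$ so large that every $f_i^0$ is strongly convex in $\xi$ and every $g_j^0$ is strongly convex in $x$.

Given $\tau\in\mathbb R^p$, there is $\nu$ with $\sum\nu_i=0$ and $\sum\nu_ia_i=(0,\tau)$. For this $\nu$ we have $\sum\nu_if_i^0=\langle\tau,t\rangle$. Hence $D_tf^0$ has rank $p$ everywhere, and $(f^0,g^0)\in\mathcal P$. Property (i) holds for the unit vector $h$ in the direction $u=(-1,\dots,-1)$, $v=0$, $t=0$.

*Transversality.* Let $\mu,\nu^1,\dots,\nu^m\in\mathbb R^n$ be subject to $\sum_i\mu_i=1$ and $\sum_i\nu_i^j=0$. For $(f,g)\in\mathcal P$, define a $C^1$ map $\Phi=(\Phi_0,\dots,\Phi_m)$ of $(\xi,\mu,\nu^1,\dots,\nu^m)$ by

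$$\Phi_0=\sum_i\mu_i\nabla f_i(\xi),\qquad\Phi_j=\nabla g_j(\xi)-\sum_i\nu_i^j\nabla f_i(\xi).$$

A zero of $\Phi$ with $\mu>0$ gives a degenerate point. The dimension of the domain of $\Phi$ exceeds that of its target by

$$N+(m+1)(n-1)-(m+1)N=\kappa.$$

Use $b_0=\sum\mu_ia_i$ and $b_j=\sum\nu_i^ja_i$ as coordinates in place of $\mu$ and $\nu^j$. For $(f^0,g^0)$, the map $\Phi$ vanishes at the base point

$$\xi=0,\qquad b_0=0,\qquad b_j=e_{j'},$$

where $e_{j'}$ is a coordinate vector. At this point $\mu_i=1/n$ for all $i$.

We show that $\Phi$ is a submersion there. Varying $b_j$ changes the $w$-component of $\Phi_j$ arbitrarily and changes nothing else. It therefore suffices to prove that the derivatives in $\xi$ of the $v$-components are jointly onto $\mathbb R^{(m+1)c}$. These derivatives are the linear maps

$$R_0\xi=Mv+B_0w,\qquad R_j\xi=Mv-B_{j'}w+\nabla_vq_j(x)\quad(1\le j\le m).$$

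If $m\le k$, invertible row operations turn them into $(v,B_1w,\dots,B_mw)$. If $m>k$, then $(R_{k+1}-R_1)\xi=v$ and $(R_j-R_1)\xi=C_ju$ for $j\ge k+2$. In that case invertible row operations turn them into

$$(v,\ B_0w,\dots,B_kw,\ C_{k+2}u,\dots,C_mu).$$

Both maps are onto by construction.

*Persistence.* If $(f,g)$ is as in (ii), its map $\Phi$ is $C^1$-close, near the base point, to the map just considered. By the implicit function theorem it has zeros as near the base point as we wish, and they form a $\kappa$-dimensional $C^1$ manifold $Z$. We may assume that on $Z$ we have $|\xi|<\rho$ and $\mu_i\ge1/(2n)$, the Hessians $\nabla^2f_i(\xi)$ are positive definite, and the gradients $\nabla f_i(\xi)$ are affinely independent.

On $Z$ the matrix $Df(\xi)$ has rank $n-1$ and is close to $Df^0(0)$, which has the same rank. Its least nonzero singular value is therefore bounded below. So there is $\sigma_0>0$, depending only on $f^0$, with

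$$\max_i|\langle\nabla f_i(\xi),\delta\rangle|\ge\sigma_0|\delta|\qquad\text{for all }\delta\in V(\xi).$$

Since $\sum\mu_i\langle\nabla f_i(\xi),\delta\rangle=0$ and $\mu_i\ge 1/(2n)$, inequality (8) follows with $K_0=2n/\sigma_0$.

Finally, we show that $f(\xi)$ defines an immersion of $Z$ into $\mathbb R^n$. Let $(\delta,\dot\mu,\dot\nu)$ be tangent to $Z$ with $Df(\xi)\delta=0$. Differentiating $\Phi_0=0$ gives

$$\sum_i\mu_i\nabla^2f_i(\xi)\delta+\sum_i\dot\mu_i\nabla f_i(\xi)=0.$$

Taking the inner product with $\delta$ shows that $\delta=0$. Affine independence then gives $\dot\mu=0$. Differentiating $\Phi_j=0$ gives $\dot\nu^j=0$ in the same way. We take for $\Sigma$ the $\xi$-projection of a small open piece of $Z$. ∎

**THEOREM 3.6.** *(Stable failure of converse duality.) Assume* (2)*. There are $(f^*,g^*)\in\mathcal P$ with strongly convex quadratic components and $\varepsilon>0$ with the following property. Every $(f,g)\in\mathcal P$ within distance $\varepsilon$ of $(f^*,g^*)$ in $C^2(\mathbb B)$ satisfies Slater's condition, and its spurious values contain a nonempty $C^1$ submanifold of $\mathbb R^n$ of dimension $\kappa$.*

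*Proof.* Take $f^0,g^0,h,K_0$ from Lemma 3.5. Choose $\sigma>0$ with $\langle\nabla g_j^0(0),h\rangle\le-4\sigma$ for all $j$. Fix $K\ge\max\{1,K_0,2/\sigma\}$ so large that (9) holds on $\mathbb B$ for all pairs whose first and second derivatives are sufficiently close to those of $(f^0,g^0)$.

Choose $\theta\in(0,1)$ so small that $2\theta\le\eta_0(K)$ and $g_j^0(\theta h)\le-3\sigma\theta$ for all $j$. Put

$$f^*=f^0,\qquad g_j^*=g_j^0+\sigma\theta.$$

This changes no derivative. Choose $\rho\in(0,\theta)$ with $g_j^*\ge\sigma\theta/2$ on $\{|\xi|\le\rho\}$.

For sufficiently small $\varepsilon$, every $(f,g)$ as in the statement satisfies (9) on $\mathbb B$, has a set $\Sigma$ as in Lemma 3.5(ii), and satisfies

$$g_j>0\ \text{ on }\Sigma,\qquad g_j(\theta h)\le-\sigma\theta\qquad\text{for all } j.$$

In particular, Slater's condition holds.

Let $\xi\in\Sigma$, with $\mu$ as in Definition 3. Then $(\xi,\mu,0)$ is dual feasible. Lemma 3.4 applies with $\hat\xi=\theta h$ and $\eta=2\theta$, and shows that this solution is efficient. Since $g(\xi)>0$, it is spurious. Thus every point of $f(\Sigma)$ is a spurious value. ∎

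By Lemma 2.1, no feasible point of (P) attains any of these values. Corollary 3.2, Theorem 3.3, and Theorem 3.6 together establish criterion (2) and the optimality of $\kappa$.

**COROLLARY 3.7.** *Let $p=0$, so that* (D) *is Lin's dual* (D1)*. The following are equivalent.*

(a) *For every $(f,g)\in\mathcal P$, almost every linear perturbation has no spurious solution.*

(b) *Every strongly convex quadratic problem satisfying Slater's condition is a $C^2(\mathbb B)$-limit of problems in $\mathcal P$ without spurious solutions.*

(c) $md>(m+1)(n-1)$.

*Proof.* Here $k=n-1$, and (c) is equivalent to $mc>n-1$. Thus (c) implies (a) by Theorem 3.3, and (a) clearly implies (b). If (c) fails, then $n\ge2$ and $mc\le n-1$. Moreover, either $c=0$ or $(m-k)c\le mc\le n-1<d$. So (2) holds, and Theorem 3.6 shows that (b) fails. ∎

*Remark 1.* The dimension of the values of $F$ matters. With three objectives and one constraint, generic converse duality for feasible problems holds exactly for $d\ge5$ if $p=0$, exactly for $d\ge4$ if $p=1$, and for every $d$ if $p=2$. The last inequality in (2) is redundant for $p=0$ but not in general. It is the only one that fails for $(d,n,m,p)=(2,5,4,3)$.

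## 4. CONVERSE DUALITY FOR NONSMOOTH SET-VALUED FUNCTIONS

In this section $p=0$. Let $\mathcal C$ be the space of all pairs $(f,g):\mathbb R^d\to\mathbb R^n\times\mathbb R^m$ with convex components. We give it the completely metrizable topology of uniform convergence on bounded sets. Through (3), it represents all orthant-convex set-valued problems on $\mathbb R^d$ in which every value of $F$ and $G$ has a least element.

Without differentiability, linear perturbations need not remove spurious solutions, however large $d$ is.

**EXAMPLE.** Write $x=(x_1,\bar x)\in\mathbb R\times\mathbb R^{d-1}$, and let

$$f_1=(x_1+1)^2+|\bar x|^2+|\bar x|,\qquad f_2=(x_1-1)^2+|\bar x|^2+|\bar x|,\qquad g=x_1+|\bar x|.$$

Add to each function a linear form of norm at most $1/4$. Every Lagrangian is still minimized only where $\bar x=0$. On that line, $f_i=(x_1-\alpha_i)^2+\text{const}$ with $\alpha_1<0<\alpha_2$, and $g$ is a positive multiple of $x_1$.

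The dual feasible points with $\beta=0$ fill the interval $(\alpha_1,\alpha_2)$, and those with $\beta>0$ lie in $[0,\alpha_2)$. On $(\alpha_1,\alpha_2)$, the function $f_1$ strictly increases and $f_2$ strictly decreases. Hence all dual feasible solutions are efficient, and those with $0<x_1<\alpha_2$ are spurious.

Nevertheless, the positive part of Corollary 3.7 survives in the sense of category.

**THEOREM 4.1.** *If $md>(m+1)(n-1)$, the problems having a spurious solution form a meager subset of $\mathcal C$.*

*Proof.* The pairs in $\mathcal P$ without degenerate points are dense in $\mathcal C$. To see this, mollify, add a small multiple of $|x|^2$, and apply Theorem 3.3(a).

For an integer $r\ge1$, let $\mathcal N_r$ be the set of problems having an efficient dual solution $(x,\lambda,\beta)$ with

$$|x|\le r,\qquad 1/r\le\lambda_i\le r,\qquad|\beta|\le r,\qquad\max_jg_j(x)\ge1/r.$$

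Every problem with a spurious solution lies in some $\mathcal N_r$. It suffices to show that no $(f,g)\in\mathcal P$ without degenerate points lies in the closure of $\mathcal N_r$.

Suppose that $(f^l,g^l)\in\mathcal N_r$ converge to such a pair. Along a subsequence, the corresponding solutions $(x_l,\lambda_l,\beta_l)$ converge to some $(x,\lambda,\beta)$. This limit satisfies (4) for $(f,g)$, and $\max_j g_j(x)>0$. Theorem 3.1 gives a dual feasible $(x',\lambda',\beta')$ with $f(x')>f(x)$ and $\langle\beta',g(x')\rangle>0$.

The point $x'$ is the unique minimizer of $\langle\lambda',f\rangle+\langle\beta',g\rangle$. Hence, for large $l$, the convex functions $\langle\lambda',f^l\rangle+\langle\beta',g^l\rangle$ have minimizers $x_l'\to x'$. Eventually $\langle\beta',g^l(x_l')\rangle>0$ and $f^l(x_l')>f^l(x_l)$. This contradicts the efficiency of $(x_l,\lambda_l,\beta_l)$. ∎

**THEOREM 4.2.** *If $d\le n-1$, there is a nonempty open subset of $\mathcal C$ in which every problem satisfies Slater's condition and has a spurious solution.*

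*Proof.* Choose $a_1,\dots,a_n\in\mathbb R^d$ with $\min_i\langle a_i,\delta\rangle\le-2|\delta|$ for all $\delta$. Put

$$f_i=\langle a_i,x\rangle+|x|^2/2,\qquad g_j=x_1+\eta,\qquad\hat x=-2\eta e_1,$$

where $\eta\in(0,1/4)$ is so small that $f_i(\hat x)<1/64$ for all $i$. Let $(f^l,g^l)\to(f,g)$ in $\mathcal C$. Eventually $g_j^l(\hat x)\le-\eta/2$ and $g_j^l(0)>0$. It suffices to prove that, for large $l$, the point $0$ gives an efficient dual solution.

Subgradients of $f_i^l$ converge to $\nabla f_i$ uniformly on compact sets, by [8, Theorem 24.5] and compactness. So, for large $l$, every subgradient $s_i$ of $f_i^l$ at a point of the closed unit ball satisfies $|s_i-a_i|<2$. For any such $s_1,\dots,s_n$ and any $\delta\ne0$, some $\langle s_i,\delta\rangle$ is negative.

Taking subgradients at $0$ and using Stiemke's alternative, we see that $0$ is dual feasible with $\beta=0$. Taking subgradients at $x$, where $0<|x|\le1$, we find $i$ with

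$$f_i^l(x)-f_i^l(0)\le\langle s_i,x\rangle<0.$$

It remains to exclude, along any subsequence, dual feasible $(x_l,\lambda_l,\beta_l)$ with $|x_l|>1$ and $f^l(x_l)\geqq f^l(0)$. Normalize the multipliers so that the components of $\lambda_l$ sum to one. The Lagrangians $L_l$ satisfy

$$\min L_l\ge\langle\lambda_l,f^l(0)\rangle\longrightarrow0,\qquad L_l(\hat x)\le\frac1{64}-\frac\eta2\sum_j(\beta_l)_j.$$

Thus the $\beta_l$ are bounded. On the unit ball, $L_l$ therefore differs by $o(1)$ from a quadratic function with Hessian $I$.

Let $\zeta_l\in[\hat x,x_l]$ be at distance $1/2$ from $\hat x$. Then $|\zeta_l|<1$ and $L_l(\zeta_l)\le L_l(\hat x)\le1/64$. Evaluating at the midpoint of $[\hat x,\zeta_l]$ gives

$$\min L_l\le\frac1{64}-\frac1{32}+o(1).$$

This contradicts the lower bound for $\min L_l$. ∎

**COROLLARY 4.3.** *Let $m\ge n$. The problems without spurious solutions form a residual subset of $\mathcal C$ if and only if $d\ge n$.*

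*Proof.* For $m\ge n$, the inequality $md>(m+1)(n-1)$ is equivalent to $d\ge n$. Apply Theorems 4.1 and 4.2 and Baire's theorem. ∎

*Remark 2.* For $m<n$ and $n\le d\le(m+1)(n-1)/m$, Theorem 3.6 gives spurious solutions that are stable in the $C^2$ topology. We have not determined whether converse duality is residual in the coarser topology of $\mathcal C$ in this range.
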